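# Few Rounds Expose a Client: The Price of Privacy for Local Work in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients have similar Hessians, local work provably reduces the number of communication rounds in non-convex federated learning. The known guarantees that remove the smoothness constant, including that of FedShuffleMVR, adopt the model of a single client, which puts that client's privacy at risk. We prove that the risk cannot be avoided.

We construct $L$-smooth problems with initial gap $F$, in polynomial dimension, whose clients are so similar that any one of them can find an $\varepsilon$-stationary point alone. Yet every protocol that finds one in fewer than about $LF/\varepsilon^2$ rounds, up to a logarithmic factor, outputs a model that can be traced to an individual client. The server may be trusted, aggregation and local computation are arbitrary, and messages may be non-private and exponentially long.

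Consequently, requiring client-level differential privacy of the final model alone removes all but a logarithmic factor of the benefit of local work. A private local method attains that logarithmic gain.

## 1 Introduction

We consider the federated learning (FL) problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$

where client $i$ holds the $L$-smooth function $f_i$ and $f(0)-\inf f\le F$. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$. Distributed gradient descent (GD) finds one in $\mathcal O(N)$ rounds, where

$$N:=LF/\varepsilon^2 .$$

With enough clients, it can be made differentially private without extra rounds.

Local work can do much better. Suppose that the client Hessians are within $\delta\ll L$ of each other and their gradients are within $G\le\varepsilon$. Then FedShuffleMVR needs only $\mathcal O(1+\delta F/\varepsilon^2)$ rounds (Horváth et al., 2022, Theorem 5.2). This guarantee uses one client per round. In their Appendix D.1, Horváth et al. explain that averaging several models would need an additional assumption, and they warn that selecting one model may compromise privacy.

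Several repairs suggest themselves. One client could propose a model for the others to verify and denoise. A trusted server could hide the intermediate messages. Noise could be added at the end. We show that no repair exists.

**Table 1.** Rounds needed when $G\le\varepsilon$. Here $\Gamma=\max\{2,N,L/\delta,\varepsilon/G\}$.

| Method | Rounds | Private output |
|---|---|---|
| Noisy distributed GD | $\mathcal O(N)$ | yes |
| FedShuffleMVR (Horváth et al., 2022) | $\mathcal O(1+N\delta/L)$ | no |
| *This work:* Algorithm 1 | $\mathcal O(1+N/\log(2+L/\delta))$ | yes |
| *This work:* every private protocol | $\Omega(N/\log\Gamma)$ | required |

**Contributions.**

- **Fast protocols expose a client.** Any stationary point found in at most $cN/\log\Gamma$ rounds identifies a participant, through a test with an exponentially small false positive rate (Theorem 5.1).
- **A round lower bound for central differential privacy.** Within that many rounds, a protocol whose output is $(\varepsilon_{\rm dp},\delta_{\rm dp})$-private succeeds with probability at most $n\delta_{\rm dp}+e^{-\Gamma}$ (Corollary 5.2). The term $n\delta_{\rm dp}$ is sharp.
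- **A matching method.** A private local method saves a factor $\log(L/\delta)$ (Theorem 5.3). This settles the round complexity up to constants when $L/\delta$ is at least a fixed power of $\Gamma$.

## 2 Related Work

**Local updates under similarity.** Non-convex gains from Hessian similarity were obtained by Karimireddy et al. (2021), Murata and Suzuki (2021), Horváth et al. (2022), Patel et al. (2022), Jiang et al. (2024) and Tovmasyan et al. (2026). Absent further assumptions such as weak convexity, these results rely on one client's local iterates. Patel et al. prove matching non-private lower bounds for a class of gradient methods, building on Carmon et al. (2020). Those bounds vanish with $\delta$ when local computation is unlimited. Ours depends on $\delta$ only logarithmically.

**Privacy and interaction.** Interaction is known to matter under *local* privacy, where every message is privatized (Kasiviswanathan et al., 2011; Smith et al., 2017; Dagan and Feldman, 2020). Lower bounds for centrally private optimization concern accuracy and sample size (e.g., Arora et al., 2023). In our setting clients are plentiful and messages are not private. The scarce resource is rounds.

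**Techniques.** Our test is the correlation test of the fingerprinting literature (Bun et al., 2014; Dwork et al., 2015). Such tests normally fail once $n\gg\sqrt d$, because averaging dilutes fingerprints. We arrange that dilution must be repeated many times in sequence, in the spirit of pointer chasing (Nisan and Wigderson, 1993). We also use an invariant kernel on hyperbolic space (cf. Faraut and Harzallah, 1974) and Gaussian interpolation (Talagrand, 2011).

## 3 Notation and Assumptions

The letters $c,C$ denote positive absolute constants that may change between occurrences. Derivatives are measured in operator norm.

**Assumption 3.1.** Each $f_i$ is twice continuously differentiable, $f(0)-\inf f\le F$, and for all $i$ and $x$,

$$\|\nabla^2f_i(x)\|\le L,\qquad \|\nabla f_i(x)-\nabla f(x)\|\le G,\qquad \|\nabla^2f_i(x)-\nabla^2f(x)\|\le\delta .$$

This is a special case of the setting of FedShuffleMVR, with one sample per client.

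**Protocols.** In each of $R$ rounds, the clients simultaneously send messages of prescribed lengths. A message is any measurable function of the sender's entire objective, all messages from earlier rounds, and random coins. The output $\hat x$ is any measurable function of the transcript and the coins. We write $B$ for the total number of bits sent by clients.

This model includes stateful clients, client sampling, model selection and every aggregation rule. Some bound on $B$ is necessary, since otherwise the clients could upload their functions.

**Privacy.** A protocol has *$(\varepsilon_{\rm dp},\delta_{\rm dp})$-private output* if

$$\Pr[\hat x\in A]\le e^{\varepsilon_{\rm dp}}\Pr[\hat x'\in A]+\delta_{\rm dp}$$

for every measurable $A$, whenever $\hat x,\hat x'$ are its outputs on inputs that differ in one client. The lower bound needs this only for inputs satisfying Assumption 3.1.

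## 4 The Hard Instance

Given $\Gamma$ and $R\ge1$, choose absolute constants $1\ll C_1\ll C_2\ll C_3$ and set

$$\eta=\Gamma^{-C_1},\quad k=\lceil\Gamma^{C_2}\rceil,\quad h=2\lceil C_3\log_2k\rceil,\quad \nu=2^{-h/2},$$

$$m=R+1,\quad T=mh,\quad D=k^4 .$$

In our application $\Gamma$ is large and $T\le\Gamma$.

Solutions will be indexed by $z=(z_1,\dots,z_m)\in(\mathbb R^k)^m$ near a product of shrinking balls,

$$\mathcal K=\{z:\|z_q\|\le\rho_q\text{ for all }q\},\qquad \rho_q=2^{-(q-1)h}.$$

Let $\mathcal K[s]$ be the set of points within distance $s$ of $\mathcal K$. *Level* $l\in\{1,\dots,T\}$ encodes $z$ at resolution $2^{-l}$. It belongs to *band* $\lceil l/h\rceil$.

### 4.1 Turning Embeddings into Objectives

A *ladder* is a tuple $\Psi$ of continuous maps $\Psi_l:\mathbb R^{mk}\to\mathbb R^D$ for $1\le l\le T$. We also put $\Psi_0(z)=z$. The ladder is *regular* if, for each $l\ge1$, on $\mathcal K[10T2^{-l}]$,

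$$\|\Psi_l\|\le2,\qquad \|\nabla^o\Psi_l\|\le C2^{lo}\ \ (o\le3),\qquad \|\Psi_l(z)-\Psi_l(z')\|\ge c\min\{1,2^l\|z-z'\|\}.\tag{1}$$

Fix a smooth function $\varpi$ that vanishes on $(-\infty,1/T]$ and satisfies $0\le\varpi''\le1$, $|\varpi'''|\le CT$, and $\varpi''=1$ on $[2/T,\infty)$. Define the convex *walls*

$$Q_l(z)=\sum_q\varpi\big(2^l(\|z_q\|-\rho_q)\big).$$

A ladder $\Psi'$ is *$\xi$-close* to $\Psi$ if, for each $0\le j\le T$, there is a diffeomorphism $S_j$ from $\mathcal K[T2^{-j}]$ onto a set containing $\mathcal K[T2^{-j-1}]$ with

$$\|\nabla^o(\Psi'_l\circ S_j-\Psi_l)\|+\|\nabla^o(Q_l\circ S_j-Q_l)\|\le\xi2^{jo}$$

for all $o\le2$ and $0\le l\le\min\{j+2,T\}$.

**Lemma 4.1.** There is an absolute constant $\varepsilon_0>0$ such that the following holds for $T\ge C$. Each regular ladder determines a $C^2$ function $g_\Psi$ of $x=(t,y_0,\dots,y_T)\in\mathbb R\times\mathbb R^{mk}\times(\mathbb R^D)^T$ with these properties.

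1. $\|\nabla^2g_\Psi\|\le C$ and $g_\Psi(0)-\inf g_\Psi\le CT$.
2. If $\Psi'$ is regular and $\xi$-close to $\Psi$, with $\xi\le T^{-C}$, then the gradients and Hessians of $g_\Psi$ and $g_{\Psi'}$ differ everywhere by at most $T^C\sqrt\xi$.
3. If $\|\nabla g_\Psi(x)\|\le\varepsilon_0$, then $\|y_{T-3}-\Psi_{T-3}(z)\|\le1/20$ for some $z\in\mathcal K[2^{3-T}]$.

Thus a stationary point commits to some $z$ at the finest resolution. The choice of $z$ is what will expose a client.

### 4.2 A Shared Random Embedding

Let $\psi(x,\sigma)$, for $x\in\mathbb R^k$ and $\sigma>0$, and $\gamma(x)$ be the canonical Hilbert space features of the kernels

$$\langle\psi(x,\sigma),\psi(x',\sigma')\rangle=\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2+\|x-x'\|^2},\qquad \langle\gamma(x),\gamma(x')\rangle=e^{-\|x-x'\|^2/2}.$$

The first kernel is positive definite because it equals $2\sigma\sigma'\int_0^\infty e^{-\tau(\sigma^2+\sigma'^2+\|x-x'\|^2)}d\tau$.

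Let $K_s(x)=(2/\pi s^2)^{k/4}e^{-\|x\|^2/s^2}$. Let $A$ be smooth and supported on $[-1,0]$, with $\int A^2=1$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$.

For a level $l$ in band $q$, put $\sigma=2^{-l}$. Its feature $\phi_l(z)$ is the following square-integrable, Hilbert-valued function of $(w,u)\in(\mathbb R^k)^{q-1}\times\mathbb R^{q-1}$:

$$\phi_l(z)(w,u)=\chi\Big(\frac{\|z_{<q}-w\|}{k\sigma}\Big)\prod_{p<q}\big[A(u_p)K_{\sigma e^{u_p}}(z_p-w_p)\big]\ \psi(z_q,\sigma)\otimes\gamma(z_{>q}/\sigma).\tag{2}$$

A *white noise* $X$ consists of $D$ isonormal Gaussian processes on the feature space of each level, all independent. It defines the ladder

$$\Psi^X_l(z)=D^{-1/2}X(\phi_l(z)).$$

### 4.3 Fingerprints That a Client Cannot Remove

For $\|v\|<1$, consider the Möbius map and its conformal factor

$$M_v(x)=\frac{(1+2\langle v,x\rangle+\|x\|^2)v+(1-\|v\|^2)x}{1+2\langle v,x\rangle+\|v\|^2\|x\|^2},\qquad J_v(x)=\frac{1-\|v\|^2}{1+2\langle v,x\rangle+\|v\|^2\|x\|^2}.$$

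This map preserves the unit ball but pushes its points along $v$. Each client will see the shared embedding through such maps, without knowing their directions.

A *fingerprint* consists of independent $\mathbb R^k$-valued Gaussian fields

$$e_q(z_{<q})=k^{-1/2}\int\beta_q(z_{<q}-w)\,\Xi_q(dw),\qquad q=1,\dots,m.$$

Here $\Xi_q$ is $\mathbb R^k$-valued white noise. The kernel $\beta_q$ is a smooth product bump with unit $L^2$ norm and width $\lambda_q=\rho_q/\nu$ in each coordinate. Its support has radius at most $k\lambda_q$. Every value of $e_q$ has law $\mathcal N(0,I/k)$, and $e_1$ is a single such vector.

Put $v_q=\eta e_q$ where $\|\eta e_q\|\le1/2$, and $v_q=0$ elsewhere. Define

$$(Sz)_q=\rho_qM_{v_q(z_{<q})}(z_q/\rho_q),\qquad J_q(z)=J_{v_q(z_{<q})}(z_q/\rho_q).$$

On the feature space of a level in band $q$, define

$$(\mathcal U\phi)(w,u)=\prod_{p<q}J_p(w)^{k/2}\ \ O_w^{-1}\,\phi\big(Sw,\ (u_p+\log J_p(w))_{p<q}\big).\tag{3}$$

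Here $O_w$ is the orthogonal operator sending $\psi(x,\sigma)$ to $\psi\big(\rho_qM_{v_q(w)}((x,\sigma)/\rho_q)\big)$; see Appendix A.1. A change of variables, one block at a time, shows that $\mathcal U$ is an isometry.

Clients $1,\dots,n$ get independent fingerprints $e_{i,q}$, with operators $\mathcal U_i$. We add a silent reference client $0$ with $\mathcal U_0=I$. From independent white noises $W$ and $W_i^r$, set

$$Y_i^0=W\circ\mathcal U_i,\qquad Y_i^{r+1}=\sqrt{1-\eta^2}\,Y_i^r+\eta W_i^r,\qquad X_i=Y_i^R.\tag{4}$$

The objective $f_i$ is a fixed rescaling of $g_{\Psi^{X_i}}$, or zero if that ladder is not regular.

Given the fingerprints, $X_i$ is a white noise. A client therefore knows nothing about its own fingerprint, and any $z_1$ it chooses alone is correlated with $e_{i,1}$. Communication can remove this correlation. But $e_{i,2}$ depends on $z_1$ at a fine scale, so the same problem then arises for $z_2$, and so on.

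## 5 Round Complexity Guarantees

**Theorem 5.1 (few rounds expose a client).** There are absolute constants $c,C>0$ such that the following holds. Let $L,F,\delta,G,\varepsilon>0$ and

$$\Gamma\ge\max\{2,N,L/\delta,\varepsilon/G\},\qquad n\le e^\Gamma,\qquad 1\le R\le\frac{cN}{\log\Gamma}.$$

In some dimension $d\le\Gamma^C$, there are random functions $f_0,\dots,f_n$ and random sets $\mathcal T_1,\dots,\mathcal T_n\subset\mathbb R^d$ with the following properties.

- **Validity.** With probability at least $1-e^{-4\Gamma}$, Assumption 3.1 holds for $(f_1,\dots,f_n)$ and for every tuple obtained by replacing one $f_i$ with $f_0$.
- **Soundness.** Any point computed from $(f_{i'})_{0\le i'\le n,\,i'\ne i}$ and independent coins lies in $\mathcal T_i$ with probability at most $e^{-4\Gamma}$.
- **Exposure.** Every $R$-round protocol with $B\le e^\Gamma$, run on $(f_1,\dots,f_n)$, satisfies

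$$\Pr\Big[\|\nabla f(\hat x)\|\le\varepsilon\ \text{ and }\ \hat x\notin\bigcup_i\mathcal T_i\Big]\le e^{-4\Gamma}.$$

As usual in fingerprinting, the tests $\mathcal T_i$ use the randomness that generated the instance. They do not use the transcript.

**Corollary 5.2.** Under these conditions, suppose that an $R$-round protocol with $B\le e^\Gamma$ has $(\varepsilon_{\rm dp},\delta_{\rm dp})$-private output, where $\varepsilon_{\rm dp}\le\Gamma$. Then on some input satisfying Assumption 3.1,

$$\Pr\big[\|\nabla f(\hat x)\|\le\varepsilon\big]\le n\delta_{\rm dp}+e^{-\Gamma}.$$

To interpret the bound, take $G=\varepsilon/4$. Every client has an $(\varepsilon/2)$-stationary point, and any such point solves the global problem. So one round suffices without privacy. Publishing a random client's solution with probability $n\delta_{\rm dp}\le1$ is $(0,\delta_{\rm dp})$-private. Corollary 5.2 says that nothing does noticeably better until the number of rounds is within a logarithm of that of GD.

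### 5.1 Matching the Lower Bound

The following method uses the drift correction of SCAFFOLD (Karimireddy et al., 2020). It stops local work before the client trajectories separate. Every average is clipped and perturbed with Gaussian noise.

> **Algorithm 1.** Set $x=0$ and $E=\max\{1,\lfloor\frac12\log_2\frac{L}{100\delta}\rfloor\}$. Repeat at most $\lceil64N/E\rceil+1$ times:
>
> 1. Let $v$ be the average of the gradients $\nabla f_i(x)$.
> 2. Each client starts at $y_i^0=x$ and takes $E$ steps $y_i^{s+1}=y_i^s-\frac1L(\nabla f_i(y_i^s)-\nabla f_i(x)+v)$. Let $\bar y^s$ be $x$ plus the average of the displacements $y_i^s-x$.
> 3. Average the gradients at each $\bar y^s$ with $s<E$. If some average has norm at most $\varepsilon/2$, output that point. Otherwise set $x=\bar y^E$.

**Theorem 5.3.** Let $N\ge1$ and $\varepsilon_{\rm dp},\delta_{\rm dp}\in(0,1)$. Suppose $n$ exceeds a fixed polynomial in $d$, $N$, $L/\delta$, $G/\varepsilon$, $1/\varepsilon_{\rm dp}$ and $\log(1/\delta_{\rm dp})$. Then Algorithm 1 can be run with polynomial-length messages and $(\varepsilon_{\rm dp},\delta_{\rm dp})$-private output. Under Assumption 3.1, it finds an $\varepsilon$-stationary point with probability at least $0.9$ in

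$$\mathcal O\Big(1+\frac{N}{\log(2+L/\delta)}\Big)\ \text{rounds}.$$

For example, take $G=\varepsilon/4$, $L/\delta\ge N^{\Omega(1)}$, constant $\varepsilon_{\rm dp}$ and $\delta_{\rm dp}=1/(2n)$. With sufficiently large polynomial dimension, population and communication, the private round complexity is

$$\Theta\Big(1+\frac{LF}{\varepsilon^2\log(L/\delta)}\Big).$$

The non-private round complexity is one.

## 6 Conclusion

In the worst case, the polynomial savings of local work in non-convex FL require exposing a client. This holds for every aggregation rule, even with a trusted server.

The result has limits. The dimension is a large polynomial, and the hard objectives have no short description. A logarithmic gap remains when $\Gamma$ is superpolynomial in $L/\delta$. It would be useful to identify structure, weaker than convexity, that allows large private savings.

# Appendix

## A Technicalities

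### A.1 Möbius Maps

The following identities are classical (Ahlfors, 1981): $M_v^{-1}=M_{-v}$, and

$$\|M_vx-M_vx'\|^2=J_v(x)J_v(x')\|x-x'\|^2,\qquad 1-\|M_vx\|^2=J_v(x)(1-\|x\|^2).\tag{5}$$

In particular, $\nabla M_v$ is $J_v$ times an orthogonal matrix.

For $v\in\mathbb R^k\times\{0\}$, the same formula acts on $(x,\sigma)\in\mathbb R^{k+1}$ and multiplies $\sigma$ by $J_v$. The kernel of $\psi$ equals

$$\Big(1+\frac{\|(x,\sigma)-(x',\sigma')\|^2}{2\sigma\sigma'}\Big)^{-1}.$$

By (5) it is invariant, which justifies the definition of $O_w$.

Finally, for $\|x\|\le5$ and small $v$,

$$M_v(x)=x+(1+\|x\|^2)v-2\langle v,x\rangle x+\mathcal O(\|v\|^2).\tag{6}$$

### A.2 Gaussian Tools

**Lemma A.1 (random projection).** Let $\mathcal V$ be a set of vectors of norm at most $\alpha$ in a Hilbert space. Suppose it is the image of a subset of the unit ball of $\mathbb R^p$ under an $\alpha e^H$-Lipschitz map, with $H\ge1$. Let $X$ consist of $D'$ independent isonormal processes. With probability at least $1-2e^{-k}$,

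$$\sup_{\phi\in\mathcal V}\Big|\|X(\phi)\|-\sqrt{D'}\|\phi\|\Big|\le C\alpha\big(\sqrt{pH}+\sqrt k\big).$$

This is the matrix deviation inequality, with the Gaussian width bounded by Dudley's integral (Vershynin, 2018, Sections 8.1 and 9.1).

**Lemma A.2 (smoothing).** Let $0\le\varphi\le1$ and $P(Y)=\mathbf E_{W'}\varphi(\sqrt{1-\eta^2}\,Y+\eta W')$. Then

$$\|\nabla P\|\le\frac2\eta P\sqrt{1+\log(1/P)} .$$

The right side is increasing in $P\in[0,1]$.

*Proof.* A unit directional derivative equals $\eta^{-1}\sqrt{1-\eta^2}\,\mathbf E[\varphi Z]$ for a standard Gaussian $Z$. Jensen's inequality under the density $\varphi/P$ gives $\exp(s\,\mathbf E[\varphi Z]/P)\le e^{s^2/2}/P$. Optimize over $s$. ∎

We also use Gaussian interpolation (Talagrand, 2011, Section 1.3). Suppose jointly Gaussian white noises $Y_i$ have cross-covariances $C_{ii'}+s\dot C_{ii'}$. For functions $P_i$ as in Lemma A.2,

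$$\frac d{ds}\mathbf E\prod_iP_i(Y_i)=\sum_{i<i'}\mathbf E\Big[\langle\nabla P_i,\dot C_{ii'}\nabla P_{i'}\rangle\prod_{i''\ne i,i'}P_{i''}\Big].\tag{7}$$

In infinite dimension, $\nabla$ is the Malliavin derivative. The integrated form of (7) follows by conditioning each $P_i$ on finitely many coordinates and passing to the limit, since $P_i$ and $\nabla P_i$ are bounded.

## B The Objective (Proof of Lemma 4.1)

Choose small absolute constants in the order

$$a\ll1,\qquad \kappa\ll a,\qquad b\ll a\kappa^2,\qquad \varepsilon_0\ll a^2\kappa^2,$$

and then take $T$ large. Constants $C$ that multiply these small parameters do not depend on them.

Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$, with $\sum_{l\in\mathbb Z}\omega'(t-l)=1$. Since $\omega\ge0$ and $\omega''$ is bounded, $\omega'\le C\sqrt\omega$. Put

$$\omega_0=1,\qquad \omega_l(t)=\omega(t-l)\ \ (l\ge1),\qquad \theta_l(t)=\omega(t+2-l)\ \ (l\in\mathbb Z).$$

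Let $H(r)=\sqrt{1+\|r\|^2}-1$. Let $y\mapsto\bar y$ be a smooth radial $1$-Lipschitz map into the ball of radius $6$. We take it to be the identity on the ball of radius $5$, with bounded derivatives. Define

$$E_l=H(\bar y_l-\Psi_l(z))+Q_l(z),\qquad \mathcal F_s=\sum_{l=0}^s\omega_lE_l,\qquad V_s(x)=\min_z\mathcal F_s(x,z).$$

For $u\in\mathbb R^T$, let

$$\Phi(u)=\min_{1\ge\Lambda_1\ge\dots\ge\Lambda_T\ge0}\ \langle\Lambda,u\rangle+\frac b2\|\Lambda\|^2 .$$

Its gradient is the minimizer $\Lambda(u)$, which is $(1/b)$-Lipschitz. Put $\tilde\Phi(u)=\mathbf E\,\Phi(u+u')$, where $u'$ has a smooth product density on $[-b/T,b/T]^T$. Then $\|\nabla^2\tilde\Phi\|\le1/b$ and $\|\nabla^3\tilde\Phi\|\le T^C$. The objective is

$$g_\Psi(x)=p(t)+V_0+\tilde\Phi(u)+\sum_{l=0}^T\iota(\|y_l\|),\qquad u_l=V_l-V_{l-1}-a\theta_l(t).$$

Here $p'=a(1-\kappa-\sum_{l\le0}\theta_l')$. The function $\iota$ is smooth and convex, vanishes on $[0,3]$, and has slope $2$ on $[4,\infty)$.

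Write $\bar\Lambda=\nabla\tilde\Phi(u)$. Extend both $\Lambda$ and $\bar\Lambda$ by $1$ for $l\le0$ and by $0$ for $l>T$. The weights $\mu_s=\bar\Lambda_s-\bar\Lambda_{s+1}$, for $0\le s\le T$, are nonnegative and sum to one.

**Step 1: which $V_s$ matter.** Let $U_s=\sum_{l=1}^su_l$. Call $s$ *active* at $x$ if $U_s-U_{s_0}<2a$ for all $0\le s_0<s$. In particular, $0$ is active.

Suppose $s\ge1$ and $\Lambda_s>\Lambda_{s+1}$ at a minimizer defining $\Phi$. Then lowering $\Lambda$ on $(s_0,s]$ is feasible, so the input has nonpositive sum over $(s_0,s]$. Therefore, for inactive $s$, the derivative $\partial\tilde\Phi/\partial U_s$ vanishes throughout the sup-norm ball of radius $a/4$ around $U(x)$. Locally, $g_\Psi$ depends only on the active $V_s$.

**Step 2: active $V_s$ are smooth.** Put $j=j(s)=\min\{s,\max(0,\lfloor t\rfloor)\}$. Then $\omega_l=1$ for $l\le j$, and only levels $l\le j+2$ contribute to $\mathcal F_s$.

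Let $s$ be active and suppose $\mathcal F_s(x,z)\le V_s+a$. For $0\le s_0\le j$,

$$\sum_{s_0<l\le s}\omega_lE_l(z)\le V_s+a-V_{s_0}\le a(j-s_0+7).\tag{8}$$

We claim that, in the variable $\zeta=2^jz$, all such points lie in one ball of radius $C\sqrt a$.

- If $j\ge1$, then $E_j\le8a$. The wall places $z$ in $\mathcal K[2^{-j}]$, and the claim follows from (1).
- If $j=0$, then $\mathcal F_0\le V_0+7a$. The function $\mathcal F_0$ is convex, and strongly convex on bounded sets, which gives the claim. Its minimizer has $\|\nabla Q_0\|\le1$, so $z\in\mathcal K[3/2]$.

On this ball, level $j$ contributes a Gauss–Newton term of at least $cI$ to $\nabla_\zeta^2\mathcal F_s$. The walls and level $0$ are convex. By (8), the terms involving $\nabla^2\Psi_l$ have total norm at most

$$C\sum_{l\le j+2}4^{l-j}\sqrt{a(|j-l|+8)}\le C\sqrt a .$$

Hence $\mathcal F_s$ is $c$-strongly convex there, with a unique minimizer $z^s$. By the implicit function theorem, $V_s$ is $C^2$ near $x$, and

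$$\nabla V_s=\nabla_x\mathcal F_s,\qquad \nabla^2V_s=\nabla^2_{xx}\mathcal F_s-\nabla^2_{x\zeta}\mathcal F_s\,(\nabla^2_{\zeta\zeta}\mathcal F_s)^{-1}\,\nabla^2_{\zeta x}\mathcal F_s.\tag{9}$$

The $yy$ derivative is block diagonal and bounded. The $y_l\zeta$ block has norm at most $C2^{l-j}$. Derivatives in $t$ involve only levels $j+1$ and $j+2$, where $E_l$ and its first derivatives are bounded. Thus $\|\nabla^2V_s\|\le C$.

**Step 3: proof of part 1.** We have $u_l\ge-a$, so $-CT\le\tilde\Phi(u)\le0$. Also $V_0\ge0$, $V_0(0)=0$ and $p(0)-\inf p\le3a$. This proves the bound on the gap.

For the Hessian, Step 2 bounds $\sum_s\mu_s\nabla^2V_s$. It remains to bound the term involving $\nabla^2\tilde\Phi$. By Step 1, we may replace the directional derivative of $u$ by any vector with the same partial sums at active indices. Spread each increment evenly between consecutive active indices $s<s'$. It then suffices to prove, for every direction $v$,

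$$\sum_{(s,s')}\frac{\langle\nabla V_{s'}-\nabla V_s,v\rangle^2}{s'-s}\le C\|v\|^2.\tag{10}$$

The $t$ component of the difference is bounded, and it is nonzero for at most three pairs. If $s\ge t+1$, the whole difference vanishes. Otherwise $j=j(s)\ge s-1$. Write $g=s'-s$. We claim that

$$\|\nabla_{y_l}(V_{s'}-V_s)\|\le C\min\{1,2^{l-s+g}\}\qquad(l\le s').\tag{11}$$

Each block of each gradient has norm at most one, so (11) is immediate if $j<g$. If $j\ge g$, apply (8) to both $s$ and $s'$ with $s_0=j-g$. This gives

$$\sum_{j-g<l\le j}\big(E_l(z^s)+E_l(z^{s'})\big)\le18ag .$$

At some level in this range both costs are at most $18a$. Then (1) gives $2^{s-g}\|z^s-z^{s'}\|\le1$, which implies (11).

Let $\mathcal M$ be the discrete Hardy–Littlewood maximal function of the sequence $(\|v_{y_l}\|)_l$. By (11), the $y$ part of the inner product in (10) is at most $Cg\,\mathcal M_l$ in absolute value, for every $l\in(s,s']$. These intervals are disjoint. The maximal inequality $\sum_l\mathcal M_l^2\le C\|v\|^2$ now proves (10).

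**Step 4: proof of part 2.** Use primes for the objects built from $\Psi'$. For every $s$, both $\mathcal F_s(x,0)$ and $\mathcal F'_s(x,0)$ are at most $CT$. The wall $Q_j$ therefore places all minimizers in

$$\mathcal K[C\sqrt T2^{-j}]\subset\mathcal K[T2^{-j-1}].$$

By closeness, $\mathcal F'_s\circ S_j$ and $\mathcal F_s$ differ by at most $CT\xi$ in $C^2$ norm, in the variables $(x,\zeta)$. Hence $|V'_s-V_s|\le CT\xi$. So $U'(x)$ lies inside the ball of Step 1, and only indices active for $\Psi$ matter.

For such an index, any minimizer of $\mathcal F'_s\circ S_j$ minimizes $\mathcal F_s$ up to $CT\xi$. By Step 2, it is unique and lies within $C\sqrt{T\xi}$ of the minimizer of $\mathcal F_s$, in the variable $\zeta$. Third derivatives of $\mathcal F_s$ are at most $T^C$ there.

Formula (9) now bounds the first two derivatives of $V'_s-V_s$ by $T^C\sqrt\xi$. The chain rule and the bounds on $\tilde\Phi$ finish the proof.

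**Step 5: proof of part 3.** Suppose $\|\nabla g_\Psi(x)\|\le\varepsilon_0$. The penalty $\iota$ forces $\|y_l\|<4$ for all $l$, so $\bar y_l=y_l$. We have

$$\partial_tg_\Psi=a(1-\kappa)-a\sum_{l\in\mathbb Z}\theta_l'\bar\Lambda_l+\sum_s\mu_s\partial_tV_s,\qquad \partial_tV_s\ge0.\tag{12}$$

The numbers $\theta'_l$ sum to one and vanish unless $t+2<l<t+4$. Put $\hat s=\max\{0,\lfloor t\rfloor+2\}$. Then (12) gives $\bar\Lambda_{\hat s}\ge1-2\kappa$, and in particular $\hat s\le T$.

All $s\ge\hat s$ have the same function $\mathcal F_s(x,\cdot)$, and one of them is active. Let $z$ be their common minimizer. Put

$$j=j(\hat s),\qquad r_l=y_l-\Psi_l(z),\qquad \tau=1-\bar\Lambda_{\hat s}+\varepsilon_0+T^{-1/2}\le3\kappa .$$

*The residuals are small.* For $l\le\hat s$, take the inner product of $\nabla_{y_l}g_\Psi$ with $r_l/\|r_l\|$. The penalty contributes a nonnegative amount, because $\|\Psi_l(z)\|\le3$. Indices $s<\hat s$ contribute at least $-\tau$. Therefore

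$$\omega_l\|r_l\|\le C\tau.\tag{13}$$

*The walls are small.* Optimality of $z$ and (13) give $\|\sum_l\omega_l\nabla Q_l\|\le C\tau2^j$. All wall gradients point radially outward in each block, so each summand obeys the same bound.

Since $\varpi\le(\varpi')^2+4/T^2$, we have $Q_l\le4^{-l}\|\nabla Q_l\|^2+4/T$. For $j\le l\le j+2$ we also have $Q_l\le C$, and hence $\omega_lQ_l\le C\tau$. For $l<j$, convexity gives $Q_l\le2^{l-j}Q_j$. Thus

$$\sum_l\omega_lQ_l(z)\le C\tau.\tag{14}$$

*Earlier indices have no weight.* Let $s_0<\hat s$, and let $z'$ minimize $\mathcal F_{s_0}$. Consider a level $l\le\min\{j,s_0\}$. Its $H$ term can be smaller at $z'$ than at $z$ only if $\|\Psi_l(z)-\Psi_l(z')\|\le2\|r_l\|$. By (1) and (13), this forces $2^l\|z-z'\|\le C\tau$. The saving is then at most $C2^l\|z-z'\|$.

These savings form a geometric series with sum at most $C\tau$. The walls and the at most two remaining levels save at most $C\tau$ as well. Combining this with (13) and (14),

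$$V_{\hat s}-V_{s_0}\le C\kappa(\hat s-s_0).$$

Now let $\max\{\hat s,1\}\le l\le T$ with $\theta_l>2b/a$. For every perturbation $u'$, the entries of $u+u'+b\mathbf 1$ have negative sum over every interval $(s_0,l]$. If $\Lambda_l<1$, take $s_0$ to be the last index with $\Lambda_{s_0}=1$. Raising $\Lambda$ on $(s_0,l]$ would lower the objective defining $\Phi$, which is impossible. Hence $\bar\Lambda_l=1$.

In particular $\bar\Lambda_{\hat s}=1$, so $\tau=\varepsilon_0+T^{-1/2}$.

*The variable $t$ is near $T$.* Suppose $t\le T-3$. Every $l$ with $\theta'_l>0$ is then at most $T$. It satisfies either $\bar\Lambda_l=1$ or $\theta'_l\le C\sqrt{b/a}$. Also, (13), (14) and $\omega'\le C\sqrt\omega$ give $\sum_l\omega'_lE_l\le C\sqrt\tau$. By (12),

$$\partial_tg_\Psi\le-a\kappa+C\sqrt{ab}+C\sqrt\tau<-\varepsilon_0,$$

a contradiction.

So $t>T-3$ and $\omega_{T-3}=1$. Part 3 follows from (13) and (14). ∎

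## C The Clients Are Similar

Throughout this appendix, $\bar\eta$ denotes a quantity of the form $T^C\eta$. We take $C_3$ large enough that every quantity $k^C\nu$ below is at most $\eta/k$.

**Lemma C.1.** For each client $i$, the following hold with probability at least $1-CTe^{-k}$.

1. On the ball of radius $k^2$, $\|e_{i,q}\|\le CT$ and $\|\nabla^oe_{i,q}\|\le k^C\lambda_q^{-o}$, for all $q$ and $o\le5$.
2. The ladders $\Psi^{X_i}$ and $\Psi^{X_0}$ are regular.
3. The ladder $\Psi^{X_i}$ is $\bar\eta$-close to $\Psi^{X_0}$.

*Proof.* **Part 1.** Apply Lemma A.1 to the translates of $\beta_q$ and their directional derivatives, with $D'=k$, $p\le Cmk$ and $H\le CT$.

**Part 2.** Since $mk\ll k^2$, removing the cutoff from (2) changes the feature and its first four derivatives, in units of $\sigma$, by at most $e^{-ck^2}$. Without the cutoff,

$$\langle\phi_l(z),\phi_l(z')\rangle=\mathbf E\exp\Big(-\sum_p\frac{\tau_p\|z_p-z'_p\|^2}{2\sigma^2}\Big)\le\Big(1+\frac{\|z-z'\|^2}{2\sigma^2}\Big)^{-1}.$$

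Here $\tau_q$ is exponential with mean one, and the other $\tau_p$ lie in $[1,e^2]$.

The $o$-th derivative of the feature in a unit direction $v$ therefore has squared norm

$$(2o-1)!!\;\sigma^{-2o}\,\mathbf E\Big(\sum_p\tau_p\|v_p\|^2\Big)^o .$$

For $o\le4$, this is at most $C\sigma^{-2o}$ by Jensen's inequality. For $o=1$ it is at least $\sigma^{-2}$.

Apply Lemma A.1, with $D'=k^4$, to the features, their directional derivatives and their differences. This gives the upper bounds in (1), and the lower bound for $\|z-z'\|\ge c\sigma$. For closer pairs, the lower bound follows from Taylor's theorem and the bounds on the first two derivatives.

**Part 3.** Condition on a fingerprint satisfying part 1. Let $S_j$ apply $S$ to the blocks $q\le\lceil(j+2)/h\rceil$ and leave the others fixed. The moved blocks have $\rho_q\ge2^{-j-2}$, so $\|z_q\|/\rho_q\le1+4T$ on $\mathcal K[T2^{-j}]$. The formula for $M_v$ gives

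$$\|\nabla^o(S_j-\mathrm{id})_q\|\le\bar\eta\rho_q^{1-o}\quad(o\le3),\qquad \|\nabla_{z_{<q}}(Sz)_q\|\le k^C\nu.\tag{15}$$

By (5), $S_j$ multiplies $\|z_q\|-\rho_q$ by a positive factor. Where $\|z_q\|\ge\rho_q/2$, this factor differs from $1$ by at most $\bar\eta$ in $C^2$ norm, in the variable $2^jz$. This proves the required statements about the walls and the image of $S_j$. Level $0$ is covered by (15).

Now fix $1\le l\le j+2$, in band $q$. We claim that

$$\big\|\nabla^o\big(\mathcal U\phi_l(S_jz)-\phi_l(z)\big)\big\|\le\bar\eta2^{jo}\qquad(o\le2).\tag{16}$$

Because $J^{k/2}K_{sJ}(x)=K_s(x/J)$, the function $\mathcal U\phi_l(S_jz)$ is obtained from (2) by five changes. Both functions vanish unless $\|z_{<q}-w\|\le3k\sigma$. We undo the changes in the following order.

1. *Gaussian factors.* The argument $z_p-w_p$ becomes $((Sz)_p-(Sw)_p)/J_p(w)$. By conformality, this is an orthogonal image of $z_p-w_p$ plus a remainder. By (15) and $\sigma/\rho_p\le\nu^2$, the $o$-th derivative of the remainder is at most $k^C\nu\sigma^{1-o}$. Since $K_s$ is radial, removing the remainder changes the feature by at most $k^C\nu$ in $C^2$ norm, in units of $\sigma$.

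2. *Cutoff.* The two cutoffs differ only where $\|z_{<q}-w\|\ge k\sigma/2$. This region contributes at most $e^{-ck^2}$.

3. *Scale factors.* Each $A(u_p)$ becomes $A(u_p+\log J_p(w))$, where $|\log J_p|\le\bar\eta$. The supremum of $|A(\cdot+s)-A|$ over $|s|\le\bar\eta$ has $L^2$ norm at most $C\bar\eta$. Telescoping the product costs at most $Cm\bar\eta$.

4. *The factor $\psi$.* Write $v=v_q(z_{<q})$ and $v'=v_q(w)$. The argument $(z_q,\sigma)$ becomes
$$\rho_q\,M_{-v'}\big(M_v(z_q/\rho_q),\ \sigma/\rho_q\big).$$
If $v=v'$, expansion in the last coordinate shows that this equals $(z_q,\sigma)+\mathcal O(\bar\eta\sigma)$. The difference $\|v-v'\|\le k^C\sigma/\lambda_q$ adds at most $k^C\nu\sigma$. The same bounds hold for derivatives in units of $\sigma$. The derivatives of $\psi$ in these units are bounded by absolute constants, because its kernel is smooth, scale invariant and rotation invariant.

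5. *The factor $\gamma$.* For moved blocks $p>q$, we have $2^{-j-2}\le\rho_p\le\sigma$. By (15), the change in the argument has $o$-th derivative at most $\bar\eta2^{jo}$.

In changes 3–5, the errors multiply derivatives of the Gaussian factors. Their $L^2(dw)$ norms are at most $C\sigma^{-o}$, uniformly in $u$, so no power of $k$ multiplies $\bar\eta$. This proves (16).

By (4), $X_i=\sqrt{1-\eta_*^2}\,W\circ\mathcal U_i+\eta_*W'_i$, where $\eta_*\le\eta\sqrt R$ and the $W'_i$ are independent white noises. Apply Lemma A.1 to $W$ on the differences in (16). Apply it also to $W'_i$ and $W'_0$ on the features and their derivatives. In every case $p\le Cmk$ and $H\le Ck$ suffice. Part 3 follows. ∎

## D Tracing (Proofs of Theorem 5.1 and Corollary 5.2)

Taking $c$ small in Theorem 5.1 ensures that $\Gamma$ is large and that $T\le N/C$.

### D.1 One Band per Round

Define the scores

$$s_{i,q}(z)=\langle z_q/\rho_q,\ e_{i,q}(z_{<q})\rangle .$$

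For $0\le r\le R$, let $\Omega_r$ be the set of prefixes $z_{\le r}$ satisfying

$$\|z_q\|\le\Big(4-\frac rm\Big)\rho_q,\qquad |s_{i,q}(z)|\le\frac\eta4\Big(2-\frac rm\Big)\qquad(q\le r,\ 1\le i\le n).\tag{17}$$

These are the prefixes that implicate no client. The set $\Omega_0$ consists of the empty prefix.

Suppose the fingerprints of bands at most $r$ satisfy Lemma C.1(1). Then the scores in (17) are $k^C/\rho_r$-Lipschitz, while $\lambda_{r+1}=\nu\rho_r$. This gives the following property.

> **Margin property.** If $z_{\le r}$ satisfies (17) with $r/m$ replaced by $(r+1)/m$, then the ball of radius $2k\lambda_{r+1}$ around it lies in $\Omega_r$.

Let $\mathcal Z_r$ be the set of pairs $(l,w)$ such that the band of $l$ exceeds $r$ and $w_{\le r}\in\Omega_r$. These sets decrease with $r$, and $\mathcal Z_0$ contains every pair.

An *$r$-pattern* is a function $\vartheta(l,w)\in[0,1]$ that equals $1$ outside $\mathcal Z_r$. It may depend on the fingerprints. It defines an experiment in which (4) starts from

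$$Y_i^0(\phi)=W\big(\sqrt\vartheta\,\mathcal U_i\phi\big)+W_i''\big(\sqrt{1-\vartheta}\,\mathcal U_i\phi\big),\qquad 0\le i\le n,$$

with fresh independent white noises $W''_i$. The real experiment has $\vartheta=1$.

Let $\mathsf H_r$ be the experiment with $\vartheta=0$ on $\mathcal Z_r$. In it, the clients share nothing on $\mathcal Z_r$.

Fix the coins of the protocol, and let $\Pi_r$ be the transcript of its first $r$ rounds. Define $\Delta_r$ as the largest total variation distance, over pairs of $r$-patterns and clients $i\in\{0,\dots,n\}$, between the two laws of

$$\big(\text{all fingerprints},\ \Pi_r,\ Y_i^r,\dots,Y_i^R\big).$$

**Lemma D.1.** We have $\Delta_0=0$ and, for $r<R$,

$$\Delta_{r+1}\le e^{5\Gamma}\big(\Delta_r+e^{-c\eta^2k}\big).$$

*Proof.* Under every pattern, a single $Y_i^0$ is a white noise independent of the fingerprints. This gives $\Delta_0=0$.

*Interpolation.* Join two $(r+1)$-patterns by a line segment. Every pattern on it is also an $r$-pattern. Fix a client $i_0$ and a $[0,1]$-valued test of the tuple defining $\Delta_{r+1}$. Condition on the fingerprints.

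The indicator of $\Pi_{r+1}=\pi$ factors as $\prod_i\varphi_{i,\pi}(X_i)$. Here $\varphi_{i,\pi}$ checks client $i$'s messages against the earlier rounds of $\pi$. Put

$$P_{i,\pi}=\mathbf E[\varphi_{i,\pi}(X_i)\mid Y_i^r].$$

Given all the $Y_i^r$, the transcript $\pi$ has probability $\prod_iP_{i,\pi}$. The expectation of the test is $\sum_\pi\mathbf E\prod_iP_{i,\pi}$, with the test inserted into the factor of client $i_0$. The insertion can only decrease that factor.

Apply (7). The derivative of the cross-covariance is $\mathcal U_i^*\dot\vartheta\,\mathcal U_{i'}$, where $|\dot\vartheta|\le\mathbf 1_{\mathcal Z_{r+1}}$. At the realized transcript, define

$$b_i=\frac2\eta\sqrt{1+\log\frac1{P_{i,\Pi_{r+1}}}},\qquad \zeta_i=\nabla\log P_{i,\Pi_{r+1}},\qquad \varrho_i=\frac{\|\mathbf 1_{\mathcal Z_{r+1}}\mathcal U_i\zeta_i\|}{\|\zeta_i\|}\in[0,1],$$

with $0/0=0$. Every pair in (7) contains an index $i'\ne i_0$. By Lemma A.2, that pair contributes at most $\mathbf E[b_ib_{i'}\varrho_{i'}]$ in absolute value.

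There are at most $2^B$ transcripts, so

$$\Pr\big[P_{i,\Pi_{r+1}}\le2^{-B}e^{-s}\big]\le e^{-s}\qquad(s\ge0).$$

Truncating at $s=k$ and averaging over the fingerprints gives

$$\mathbf E[b_ib_{i'}\varrho_{i'}]\le C\eta^{-2}(B+k)\big(\mathbf E\varrho_{i'}+e^{-k}\big).\tag{18}$$

The function $P_{i',\pi}$ does not depend on the other clients' messages in round $r+1$. Hence $\varrho_{i'}$ is determined by the fingerprints, $\Pi_r$ and $Y_{i'}^r,\dots,Y_{i'}^R$. It follows that

$$\mathbf E\varrho_{i'}\le\Delta_r+\mathbf E_{\mathsf H_r}\varrho_{i'}.\tag{19}$$

*The next fingerprint is hidden.* Work in $\mathsf H_r$. Let $\Omega_r^\circ$ be the set of points whose closed ball of radius $k\lambda_{r+1}$ lies in $\Omega_r$. Condition on all fingerprint noises except the restrictions of $\Xi_{i,r+1}$, $1\le i\le n$, to $\Omega_r^\circ$.

This conditioning determines every $e_{i,r+1}$ outside $\Omega_r$. By (3), it therefore determines all cross-covariances $\mathcal U_i^*\mathbf 1_{\mathcal Z_r^c}\mathcal U_{i'}$. So the remaining fingerprint noise is independent of all the clients' white noises. We may condition on these as well, which fixes $\zeta_{i'}$.

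Assume that the fingerprints of bands at most $r$ satisfy Lemma C.1(1). This fails with probability at most $CnTe^{-k}$.

Let $S$ be the map of client $i'$. By (3), $\varrho_{i'}^2$ is the fraction of the squared mass of $\zeta_{i'}$ at pairs $(l,w')$ with $(l,S^{-1}w')\in\mathcal Z_{r+1}$. We bound the probability of this event for each fixed $(l,w')$.

Put $w=S^{-1}w'$. The prefix $w_{\le r}$ is already determined. If it violates the constraints of $\Omega_{r+1}$, the event cannot occur. Otherwise, the margin property shows that $e=e_{i',r+1}(w_{\le r})$ depends only on the remaining noise. Its conditional law is therefore $\mathcal N(0,I/k)$.

The vector $x'=w'_{r+1}/\rho_{r+1}$ is fixed. Outside an event of probability $2e^{-ck}$, we have $\|e\|^2\in[0.9,1.1]$, and hence

$$w_{r+1}/\rho_{r+1}=M_{-\eta e}(x').$$

If $\|x'\|>5$, this violates the norm constraint in (17). If $\|x'\|\le5$, then $|\langle x',e\rangle|\le\eta/10$ except with probability $2e^{-c\eta^2k}$. In that case (6) gives

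$$\langle M_{-\eta e}(x'),e\rangle\le0.1\eta-0.9\eta+C\eta^2<-\eta/2,$$

which violates the score constraint.

By Fubini's theorem,

$$\mathbf E_{\mathsf H_r}\varrho_{i'}^2\le Ce^{-c\eta^2k}+CnTe^{-k}.$$

Insert this into (19) and (18), sum over pairs, and use $n,B\le e^\Gamma$. ∎

Since $R\le\Gamma$ and $\eta^2k\ge\Gamma^3$, Lemma D.1 yields

$$\Delta_R\le e^{-5\Gamma}.\tag{20}$$

### D.2 Proof of Theorem 5.1

Let $C_0\ge1$ bound the Hessian in Lemma 4.1, and write $g_i=g_{\Psi^{X_i}}$. Set

$$f_i(x)=\frac{L\ell^2}{C_0}\,g_i(x/\ell),\qquad \ell=\frac{2C_0\varepsilon}{L\varepsilon_0}.$$

The dimension is $1+mk+TD\le\Gamma^C$.

**Validity.** The conclusions of Lemma C.1 hold for all clients with probability at least $1-e^{-5\Gamma}$. Call this event $\mathcal G$.

On $\mathcal G$, each $f_i$ is $L$-smooth and has gap at most $CT\varepsilon^2/L\le F$. So does any average of them. For large $C_1$, Lemma 4.1(2) bounds the gradient and Hessian of $g_i-g_0$ by $\Gamma^{-2}$.

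Any two of the $f_i$ therefore have gradients within $4\varepsilon\Gamma^{-2}/\varepsilon_0\le G$, and Hessians within $2L\Gamma^{-2}\le\delta$.

**The tests.** Given $x$, let $y$ be block $T-3$ of $x/\ell$. Let $\hat z(x)$ be a measurably chosen minimizer of $\|y-\Psi^{X_0}_{T-3}(z)\|$ over $\mathcal K[2^{3-T}]$. Define

$$\mathcal T_i=\Big\{x:\ \max_{q\le R}|s_{i,q}(\hat z(x))|>\eta/4\Big\}.$$

**Soundness.** If $x$ is computed without $f_i$, then $\hat z(x)$ is independent of client $i$'s fingerprint. Conditionally on $\hat z(x)$, each score is a centered Gaussian with variance at most $4/k$. Thus

$$\Pr[x\in\mathcal T_i]\le2Re^{-\eta^2k/128}\le e^{-4\Gamma}.$$

**Exposure.** Fix the coins, and let $\hat y$ be block $T-3$ of $\hat x/\ell$. Take a $c2^{-T}$-net of $\mathcal K[2^{3-T}]$ with at most $2^{CTmk}$ points. Let $\mathcal E$ be the event that some net point $z$ satisfies both of the following:

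- the feature $\phi_{T-3}(z)$ is supported in $\mathcal Z_R$;
- $\|\hat y-\Psi^{X_0}_{T-3}(z)\|\le1/10$.

In $\mathsf H_R$, given the fingerprints, the restriction of $X_0$ to $\mathcal Z_R$ is independent of the transcript. Since $\|\phi_{T-3}(z)\|\ge0.8$, each net point qualifies with probability at most $\Pr[\chi^2_D\le D/64]\le e^{-D}$.

The event $\mathcal E$ depends only on the fingerprints, $\Pi_R$ and $X_0$. By (20), in the real experiment,

$$\Pr[\mathcal E]\le2^{CTmk}e^{-D}+e^{-5\Gamma}\le2e^{-5\Gamma}.$$

Now suppose that $\mathcal G$ holds, that $\|\nabla f(\hat x)\|\le\varepsilon$, and that $\hat x$ lies in no $\mathcal T_i$. Then $\|\nabla g_0(\hat x/\ell)\|\le\varepsilon_0/2+\Gamma^{-2}\le\varepsilon_0$. Lemma 4.1(3) gives

$$\|\hat y-\Psi^{X_0}_{T-3}(\hat z)\|\le1/20 .$$

By the margin property with $r=R$, the ball of radius $2k\lambda_m$ around $\hat z_{\le R}$ lies in $\Omega_R$. Level $T-3$ belongs to band $m=R+1$, and its features have support radius $2k2^{3-T}\ll k\lambda_m$. The net point nearest to $\hat z$ therefore witnesses $\mathcal E$.

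So the probability in the exposure statement is at most $3e^{-5\Gamma}\le e^{-4\Gamma}$. Averaging over the coins completes the proof. ∎

### D.3 Proof of Corollary 5.2

We may assume $n\delta_{\rm dp}\le1$. Let $\mathcal V$ be the validity event.

On $\mathcal V$, apply privacy to the set $\mathcal T_i$ and to the neighboring input in which $f_0$ replaces $f_i$. Soundness gives

$$\Pr[\mathcal V,\ \hat x\in\mathcal T_i]\le e^{-3\Gamma}+\delta_{\rm dp}.$$

Summing over $i$ and using exposure,

$$\Pr\big[\mathcal V,\ \|\nabla f(\hat x)\|\le\varepsilon\big]\le n\delta_{\rm dp}+2e^{-2\Gamma}.$$

Since $\Pr[\mathcal V]\ge1-e^{-4\Gamma}$, some valid input has success probability at most $n\delta_{\rm dp}+e^{-\Gamma}$. ∎

## E Algorithm 1: Convergence Analysis (Proof of Theorem 5.3)

Suppose first that every gradient average has error at most $\varepsilon2^{-E}/100$, and every displacement average has error at most $\varepsilon/(100L)$.

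Consider one iteration starting from $x$. Let $x^s$ be the iterates of exact GD on $f$ with step size $1/L$, and put $\Sigma=\sum_{s<E}\|\nabla f(x^s)\|^2$. Then $\|x^s-x\|\le\sqrt{E\Sigma}/L$. Smoothness and Hessian similarity give

$$\|y_i^{s+1}-x^{s+1}\|\le2\|y_i^s-x^s\|+\frac{\delta\|x^s-x\|+\|v-\nabla f(x)\|}{L}.$$

If $E=1$, the term with $\delta$ vanishes. Otherwise $E2^E\le L/(100\delta)$. In both cases,

$$\|\bar y^s-x^s\|\le\frac{\sqrt{\Sigma/E}+2\varepsilon}{100L}\qquad(s\le E).$$

**Case $\Sigma<E\varepsilon^2/16$.** Some $s<E$ has $\|\nabla f(x^s)\|<\varepsilon/4$. Then $\|\nabla f(\bar y^s)\|\le0.3\varepsilon$, so the algorithm stops. Every point that passes the stopping test is $\varepsilon$-stationary.

**Case $\Sigma\ge E\varepsilon^2/16$.** Now $\|\bar y^E-x^E\|\le0.09\sqrt\Sigma/L$. We also have $f(x^E)\le f(x)-\Sigma/(2L)$ and $\|\nabla f(x^E)\|\le2\sqrt\Sigma$. By smoothness,

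$$f(\bar y^E)\le f(x)-\frac{\Sigma}{4L}\le f(x)-\frac{E\varepsilon^2}{64L}.$$

This can happen at most $64N/E$ times. Each iteration takes three rounds, which proves the round bound.

**Privacy and accuracy.** While the error bounds hold, every exact GD iterate has gradient norm at most $\sqrt{2LF}$. All transmitted gradients, and all displacements multiplied by $L$, then have norm at most $CE(G+\sqrt{LF}+\varepsilon)$. Clip at this radius, and round to a small fraction of the permitted error.

The algorithm releases $\mathcal O(N+E)$ averages, each with sensitivity proportional to $1/n$. The Gaussian mechanism and composition (Dwork and Roth, 2014) make them jointly $(\varepsilon_{\rm dp},\delta_{\rm dp})$-private. With probability at least $0.9$, every noise vector has norm at most $1/n$ times a polynomial in the listed parameters, relative to its permitted error. For $n$ above that polynomial, all the assumed error bounds hold. ∎
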